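\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\title{Network-based Heterogeneity Analysis without Normality:\\ How Many Categorical Regulators Determine the Groups?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Mixtures of conditional graphical models describe disease subtypes through regulation matrices and gene networks. Their theory relies on Gaussian errors. We show that categorical regulators, such as copy number calls, can take the place of that assumption. Consider $K_0$ groups with linear regulations and unspecified errors that are independent of the regulators within each group. The regulators take values in $\{0,\dots,M\}$, and every pattern of values can occur in every group. Suppose that every two groups differ in the effects of at least $h$ regulators. If membership is independent of the regulators, then $Mh\ge 2K_0-1$ makes the regulations and error laws unique among such models with at most $K_0$ groups, and this bound cannot be lowered. If membership depends on the regulators in an arbitrary, unknown way, then $Mh\ge 15K_0^2$ suffices. At the same thresholds, with $p$ genes and $q$ regulators, a polynomial-time procedure finds $K_0$ from $n=O(\log pq)$ samples. It estimates all regulation and precision matrices entrywise at the rate $\sqrt{\log(pq)/n}$. For estimation we assume sub-exponential errors, bounded numbers of groups and of regulators per gene, bounded coefficients, and precision matrices with bounded column sums. We also assume fixed lower bounds on the $h$ differences and on low-order pattern probabilities. The groups may overlap, and no initial value is needed. The constants are not explicit.
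\end{quotation}

\section{Introduction}

Patients who share a diagnosis often fall into molecular subtypes. One way to look for subtypes is to fit a mixture of Gaussian graphical models to gene expressions, so that each group has its own network (Hao et al., 2018; Ren et al., 2022). Li, Zhang and Ma (2023) add the regulators of expression. In their model each group has a regulation matrix and a residual network, and a fusion penalty selects the number of groups. They prove that some local maximizer of the penalized likelihood is consistent. Their theorem assumes Gaussian errors, membership probabilities that do not involve the regulators, nearly disjoint groups, and many more samples than genes.

Li et al.\ also suggest that normality is dispensable and that some regulators may be left unmeasured. Whether the fitted groups are real depends on these points. A single population with skewed errors can look like several Gaussian groups, and so can one with an unmeasured genotype. Without a restriction on the error laws, expression data alone cannot define groups at all. Any definition must come from the way in which expression responds to the regulators.

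Existing identification results do not settle whether it can. For Gaussian errors, the condition of Hennig (2000) requires fewer groups than the number of hyperplanes needed to cover the design. For unspecified errors, Hunter and Young (2012) and Ma et al.\ (2021) use constant mixing weights and covariates whose support contains an open set. Kitamura and Laage (2018) allow nonparametric regression functions. For two groups they also treat covariate-dependent weights, and designs with three points. Their arguments take limits in the tails of the error transforms. Aragam and Yang (2023) assume a point at which the groups are well separated, and Oh, Lachos and Seo (2026) restrict the errors to Gaussian scale mixtures. But the regulators in the data analysis of Li et al.\ are copy number alterations, which are commonly recorded on a few levels, and one of their simulations has three groups and regulators in $\{0,1,2\}$. That design is covered by three hyperplanes, so Hennig's condition fails there even with Gaussian errors.

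In this article we ask how many categorical regulators must act differently between groups for the groups and their networks to be determined without normality. There are three contributions. First, when membership is independent of the regulators, we find the exact worst-case answer: $K_0$ groups need $2K_0-1$ binary regulators, and a regulator with $M+1$ equally spaced levels counts $M$ times. Second, $15K_0^2$ binary regulators suffice when membership is an arbitrary positive function of the regulators. This case matters because subtypes usually differ in their copy number profiles. Both the error laws and the membership probabilities are then unrestricted, and tensor methods no longer apply. Third, under tail, sparsity and boundedness conditions, the same two thresholds suffice for estimation in polynomial time from $O(\log pq)$ samples, at the entrywise rate $\sqrt{\log(pq)/n}$ familiar from labelled data. Thus, with independent membership, one more differential regulator can take the problem from being unidentifiable to being solvable at that rate.

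The count $2K_0-1$ is known for mixtures of binomial and product distributions (Teicher, 1963; Tahmasebi, Motahari and Maddah-Ali, 2018). The use of tensor uniqueness for mixtures follows Allman, Matias and Rhodes (2009), and our uniqueness statement for independent membership is a short consequence of a theorem of Lovitz and Petrov (2023). The main new arguments are an elimination procedure for translates of unknown functions over the Boolean cube and a stability bound that is uniform over the error laws.

Section 2 gives the model, the procedure and the theorems. Section 3 discusses their limits. Proofs are in the Appendix.

\section{Methods}

We observe $n$ independent copies of $(y,x)$. Here $y\in\R^p$ contains the gene expressions, and $x\in\{0,\dots,M\}^q$ contains the regulators, with $M\ge1$. There is an unobserved label $z\in\{1,\dots,K_0\}$, and
\begin{equation}\label{model}
y=\Gamma_z x+\epsilon,\qquad \epsilon\mid (x,\,z=l)\sim F_l .
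\end{equation}
The laws $F_l$ on $\R^p$ are unspecified and absorb the intercepts. When they exist, $\mu_l$ and $\Sigma_l$ denote the mean and covariance of $F_l$, and $\Theta_l=\Sigma_l^{-1}$. The network of group $l$ is the off-diagonal support of $\Theta_l$. It is the graph of nonzero partial correlations, and the conditional independence graph when $F_l$ is Gaussian. Additive effects of unmeasured regulators are part of $\epsilon$, provided that they are independent of $x$ within each group.

A \emph{representation} of the law of $(y,x)$ is a choice of $K_0$, of the pairs $(\Gamma_l,F_l)$, and of the law of $(z,x)$ in \eqref{model}. We consider two settings, each with its own threshold $D_k$ for $k$ groups.
\begin{itemize}
\item[] \textbf{Setting A.} The label $z$ is independent of $x$. Put $D_k=2k-1$.
\item[] \textbf{Setting B.} The label $z$ may depend on $x$ in any way. Put $D_k=15k^2$.
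\end{itemize}
The \emph{regulation distance} of a representation is
\[
D=M\cdot\min_{l\ne l'}\#\{j:\ \Gamma_le_j\ne\Gamma_{l'}e_j\},
\]
where $e_j$ is the $j$th coordinate vector, and $D=\infty$ if $K_0=1$.

\medskip\noindent{\bf Rationale}
For a direction $v\in\R^p$, let $b_l=\Gamma_l^Tv$, and let $\phi_l$ be the moment generating function of $v^T\epsilon$ in group $l$. Then
\[
\E(e^{tv^Ty}\mid x)=\sum_{l}P(z=l\mid x)\,\phi_l(t)\,e^{tb_l^Tx}.
\]
In Setting A, for fixed $t$, this is a tensor of rank at most $K_0$ indexed by $x$. In Setting B that structure is lost. What remains is that changing $x$ translates each group without changing its shape. We show that, if the groups move differently in enough coordinates, there are values of $x$ at which their contributions cannot cancel one another, whatever the shapes are.

\subsection{Computation}

The procedure uses an upper bound $K\ge K_0$, a level $\delta\in(0,1/2]$, and the constants $d\ge1$, $L\ge1$ and $\kappa,w_0\in(0,1]$ of Section 2.2. Define
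\[
h_k=\lceil D_k/M\rceil,\quad m=h_KK^2,\quad s=Kd(m+2),\quad B=(m^2+1)L,\quad \eta=\frac{\kappa}{200L},\quad
\varepsilon_n=\sqrt{\frac{\log(pq/\delta)}{n}}.
\]
Call $k$ vectors \emph{$\gamma$-separated} if every two of them differ by at least $\gamma$ in at least $h_k$ coordinates. Let $\mathcal V_0$ contain the vectors in $\{0,\dots,m\}^p$ with at most $m$ nonzero entries. Let $\mathcal V$ contain all $v$, $v+\eta e_g$ and $v+\eta e_g+\eta e_{g'}$ with $v\in\mathcal V_0$ and $g,g'\le p$.

For $S\subseteq\{1,\dots,q\}$, a \emph{working model} of order $k$ on $S$ is a family of power series
\begin{equation}\label{work}
G_a(t)=\sum_{l=1}^k w_l(a)\phi_l(t)e^{tb_l^Ta},\qquad \phi_l(t)=1+\sum_{i\ge1}c_{li}t^i,\qquad a\in\{0,\dots,M\}^S.
\end{equation}
Its parameters are real and satisfy $\|b_l\|_\infty\le B+1$, $w_0\le w_l(a)\le1$ and $|c_{li}|\le2B^i$. In Setting A the weights $w_l$ do not depend on $a$. We use the norm
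\[
\|G\|^2=\sum_a\sum_{i\ge0}(2B)^{-2i}\,\big|\text{coefficient of $t^i$ in }G_a\big|^2 ,
\]
and write $\Pi$ for truncation at degree $T=\lceil3\log n\rceil$. The constants $C_1$ and $C_2$ below depend only on $K,M,d,L,w_0$. They can be computed from STEPS 1 and 2 of the proof of Theorem 2.

\medskip\noindent{\bf Moments}
For $v\in\mathcal V$ and $|S|\le2s$, put $G^{v,S}_a(t)=\E(e^{tv^Ty}\mid x_S=a)$. Form $J=\lceil C_1\log(pq/\delta)\rceil$ disjoint blocks of $\lfloor n/J\rfloor$ observations. In each block, estimate $G_a^{v,S}$ by averaging $\Pi e^{tv^Ty}$ over the observations with $x_S=a$, using zero if there are none. Let $\hat G^{v,S}$ be the block estimate at the center of the smallest ball that contains more than half of the block estimates. This is the median device of Nemirovski and Yudin; see Hsu and Sabato (2016). Set $\tau=C_2\varepsilon_n$.

\medskip\noindent{\bf Candidates}
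A \emph{candidate} of order $k\le K$ is a tuple $(b_l,c_{l1},c_{l2})_{l\le k}$ with entries in $n^{-1}\mathbb Z$ that obeys the bounds above. Here $b_l\in\R^q$, and the union of the supports of the $b_l$ has at most $s$ elements. The candidate \emph{passes for $v$} if the following holds for every $S$ that contains this union and has $|S|\le2s$: the candidate extends to a working model $G$ on $S$, with weights in $w_0+n^{-1}\mathbb Z$, such that
\[
\|\Pi G-\hat G^{v,S}\|\le2\tau .
\]
For each choice of the weights, this is a box-constrained least squares problem in the $c_{li}$, $3\le i\le T$.

\medskip\noindent{\bf Number of groups}
Let $\hat K_0$ be the largest order of a candidate that has $\kappa/3$-separated slopes and passes for some $v\in\mathcal V_0$. Keep one such direction $\hat v$ and its candidate.

\medskip\noindent{\bf Regulations and networks}
For each $v=\hat v+\eta e_g$ and $v=\hat v+\eta e_g+\eta e_{g'}$, choose a passing candidate of order $\hat K_0$. Label each of its components by the nearest slope, in the maximum norm, of the candidate kept at $\hat v$. Write the results as $\hat b_l(v),\hat c_{l1}(v),\hat c_{l2}(v)$. With $\Delta_gf(v)=\{f(v+\eta e_g)-f(v)\}/\eta$, set
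\begin{equation}\label{diff}
\hat\Gamma_l^Te_g=\Delta_g\hat b_l(\hat v),\qquad
\hat\mu_{l,g}=\Delta_g\hat c_{l1}(\hat v),\qquad
\hat\Sigma_{l,gg'}=\Delta_g\Delta_{g'}\hat c_{l2}(\hat v)-\hat\mu_{l,g}\hat\mu_{l,g'} .
\end{equation}
Column $g$ of $\hat\Theta_l$ minimizes $\|\hat\Sigma_l\theta-e_g\|_\infty$ subject to $\|\theta\|_1\le L$. If a required candidate does not exist, the output is arbitrary.

Matching components across nearby projections comes from Kalai, Moitra and Valiant (2010), and anchoring on a few coordinates comes from Hardt and Price (2015). The last step is a form of the estimator of Cai, Liu and Luo (2011).

\subsection{Theoretical properties}

Identification needs no moment or sparsity condition.

\medskip\noindent\textbf{Theorem 1}:
Consider a representation with $P(z=l,x=a)>0$ for all $l\le K_0$ and all $a\in\{0,\dots,M\}^q$.
\begin{enumerate}
\item In Setting A, suppose that $D\ge2K_0-1$. Then every Setting A representation of the same law with at most $K_0$ groups has exactly $K_0$ groups and, after relabelling, the same $\Gamma_l$, $F_l$ and group proportions.
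\item In Setting B, suppose that $D\ge15K_0^2$. Then every representation of the same law with at most $K_0$ groups has exactly $K_0$ groups and, after relabelling, the same $\Gamma_l$ and $F_l$.
\item The bound in part 1 cannot be lowered. Let $K_0\ge2$, and let $h\ge1$ be an integer with $Mh\le2K_0-2$. There are two Setting A representations of one law, each with $K_0$ groups, uniform $x$, sub-Gaussian errors and $D=Mh$, that have no regulation matrix in common. One of them has a group with an empty network, and the other does not.
\end{enumerate}

For example, take three groups and regulators in $\{0,1,2\}$. In Setting A, three differential regulators per pair of groups always suffice, and two need not. The regulators may be different for different pairs.

For estimation, we assume the following conditions for every group $l$. They replace the positivity assumption of Theorem 1.
\begin{enumerate}
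\item[(C1)] $\E\{\exp(|\epsilon_g|/L)\mid z=l\}\le2$ for every gene $g$.
\item[(C2)] Every row of $\Gamma_l$ has at most $d$ nonzero entries, each at most $L$ in absolute value.
\item[(C3)] $P(z=l,\ x_S=a)\ge w_0$ whenever $|S|\le2s$ and $a\in\{0,\dots,M\}^S$.
\item[(C4)] For every $l'\ne l$, at least $h_{K_0}$ regulators $j$ satisfy $\|(\Gamma_l-\Gamma_{l'})e_j\|_\infty\ge\kappa$.
\item[(C5)] $\Sigma_l$ is invertible, and every column of $\Theta_l$ has $\ell_1$ norm at most $L$.
\end{enumerate}
Condition (C1) allows skewed, multimodal and discrete errors, with any dependence among genes. Condition (C3) involves only boundedly many regulators at a time. It holds, for instance, if the group proportions are bounded below and, within each group, $x$ is a Markov chain with initial and transition probabilities bounded below. Condition (C4) is the quantitative form of $D\ge D_{K_0}$. It does not require that individual samples can be classified accurately, and the differential regulators need not be known. Condition (C5) is used only to pass from $\Sigma_l$ to $\Theta_l$. Below, $\|\cdot\|_{\max}$ is the largest absolute entry.

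\medskip\noindent\textbf{Theorem 2}:
In either setting, suppose that $K_0\le K$ and that (C1)--(C5) hold. There is a constant $C$, depending only on $K,M,d,L,\kappa,w_0$, with the following property. If $n\ge C\log(pq/\delta)$, then the procedure uses at most $(npq)^C$ arithmetic operations and, with probability at least $1-\delta$:
\begin{enumerate}
\item $\hat K_0=K_0$.
\item After relabelling, for every $l$,
\[
\|\hat\Gamma_l-\Gamma_l\|_{\max}+\|\hat\mu_l-\mu_l\|_{\max}+\|\hat\Sigma_l-\Sigma_l\|_{\max}+\|\hat\Theta_l-\Theta_l\|_{\max}
\le C\sqrt{\frac{\log(pq/\delta)}{n}} .
\]
\item Suppose that $\lambda\ge C\varepsilon_n$ and that all $N_l$ nonzero entries of $(\Gamma_l,\Theta_l)$ exceed $2\lambda$ in absolute value. Set to zero the entries of $(\hat\Gamma_l,\hat\Theta_l)$ of absolute value at most $\lambda$. The result has the same support as $(\Gamma_l,\Theta_l)$, and its Frobenius error is at most $C\sqrt{N_l}\,\varepsilon_n$.
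\end{enumerate}

These are the three types of conclusion in Theorem 1 of Li et al.\ (2023). Here they hold for the output of a specified procedure, without normality, and with $p$ and $q$ allowed to be exponentially large in $n$. The rate for $\Gamma_l$ cannot be improved even with one group and Gaussian errors, by the usual Fano argument over the $pq$ positions of a single nonzero entry. By part 3 of Theorem 1, the number $h_{K_0}$ in (C4) cannot be reduced in Setting A.

\section{Discussion}

The results give subtypes a meaning that does not depend on normality: they form the smallest collection of populations within which the regulators act by linear shifts. When enough regulators act differently, the regulations and networks of these populations are unique, and under (C1)--(C5) they can be estimated.

There are several limits. Groups that share a regulation matrix are not covered. This is unavoidable, since in Setting A they can be merged into one group with a mixed error law. Li et al.\ can separate such groups by using normality, and they also allow real-valued designs and growing sparsity, so our assumptions do not contain theirs. In Setting B the group proportions need not be identifiable: if $F_1=F_2$, probability can be moved between these groups at $x=0$. We do not know whether the quadratic threshold of Setting B can be made linear. Finally, the constant in Theorem 2 comes from a compactness argument, and the exponent in the running time is large. The procedure shows what is attainable. It is not practical in its present form, and we report no numerical study.

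\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Allman, E.~S., Matias, C. and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. \emph{Ann. Statist.} 51. arXiv:2108.14003.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
\item Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 221--233.
\item Do, D., Do, L. and Nguyen, X. (2025). Strong identifiability and parameter learning in regression with heterogeneous response. \emph{Electron. J. Stat.} 19, 131--203.
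\item Hao, B., Sun, W.~W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. \emph{J. Mach. Learn. Res.} 18.
\item Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. \emph{Proc. STOC}. arXiv:1404.4997.
\item Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{J. Classification} 17, 273--296.
\item Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.
\item Hunter, D.~R. and Young, D.~S. (2012). Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.} 24, 19--38.
\item Kalai, A.~T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. \emph{Proc. STOC}.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Li, R., Zhang, Q. and Ma, S. (2023). Regulation-incorporated gene expression network-based heterogeneity analysis. arXiv:2308.03946.
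\item Linial, N. and Radhakrishnan, J. (2005). Essential covers of the cube by hyperplanes. \emph{J. Combin. Theory Ser. A} 109, 331--338.
\item Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11. arXiv:2103.15633.
\item Ma, Y., Wang, S., Xu, L. and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST} 30. arXiv:1811.01117.
\item Oh, S., Lachos, V.~H. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.
\item Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. \emph{Biometrics} 78, 524--535.
\item Tahmasebi, B., Motahari, S.~A. and Maddah-Ali, M.~A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
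\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.
\end{list}}

\section{Appendix}

\subsection{Auxiliary results}

Results 1--4 concern the cube $\{0,1\}^Q$. To apply them to $\{0,\dots,M\}^S$, write each coordinate as a sum of $M$ binary variables. This maps the cube with $Q=M|S|$ onto the grid. Every entry of a slope vector is repeated $M$ times, so Hamming distances are multiplied by $M$. We use this reduction without further comment.

A function $P$ on the cube has a unique multilinear expression, whose degree we denote by $\deg P$. Degrees are subadditive under multiplication. Write $\cZ(P)=\{x:P(x)\ne0\}$. The first result is essentially due to Linial and Radhakrishnan (2005).

\medskip\noindent\textbf{Result 1}:
If $P\ne0$ and $b^Tx$ is constant on $\cZ(P)$, then $b$ has at most $2\deg P$ nonzero entries.

\smallskip\noindent\textit{Proof of Result 1}:
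Let $A$ be the support of $b$. We have $(b^Tx-c)P=0$ on the cube for some $c$. Taking the terms of degree $\deg P+1$ shows that $b^Tx$ annihilates the top homogeneous part of $P$ in the algebra with relations $x_j^2=0$. Collect terms according to the variables outside $A$, and rescale the variables in $A$. We obtain a nonzero homogeneous $H$ in the variables of $A$, of degree $i\le\deg P$, with $UH=0$. Here $U$ is multiplication by $\sum_{j\in A}x_j$.

Declare the monomials orthonormal. Adding and deleting one variable in the two possible orders gives $U^*U-UU^*=(|A|-2i)\,\mathrm{Id}$ in degree $i$. Hence $0=\|UH\|^2\ge(|A|-2i)\|H\|^2$, and $|A|\le2i$. \hfill$\square$

\medskip
The next result replaces the ordering of tails used in classical identifiability proofs by an algebraic ordering, which exists for all functions.

\medskip\noindent\textbf{Result 2}:
Let $g_1,\dots,g_N$ be continuous complex functions on an open interval. Let $b_1,\dots,b_N\in\R^Q$ take at most $\nu$ distinct values, and put $g_j^x(\theta)=e^{\ii\theta b_j^Tx}g_j(\theta)$. For every $P_0\ne0$ there is $P\ne0$ with
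\begin{equation}\label{deg}
\cZ(P)\subseteq\cZ(P_0),\qquad \deg P\le\deg P_0+\binom N2+(\nu-1)(N-1),
\end{equation}
and with the following property. Put $j$ and $j'$ in the same \emph{class} when $(b_j-b_{j'})^Tx$ is constant on $\cZ(P)$. Then, for every $x\in\cZ(P)$, the spaces $\operatorname{span}_{\mathbb C}\{g_j^x:j\in\mathcal C\}$, one for each class $\mathcal C$, form a direct sum.

\smallskip\noindent\textit{Proof of Result 2}:

\textit{STEP 1: leading terms.}
Let $\mathcal R$ be the ring of finite sums $\sum_uc_ue^{\ii u\theta}$ with $u\in\R$ and $c_u\in\mathbb C$. A nonzero element of $\mathcal R$ has isolated zeros, so multiplication by it is injective on continuous functions. Choose a maximal $\mathcal R$-linearly independent subfamily $(g_\alpha)_{\alpha\in A}$. By maximality, each $g_j$ multiplied by a suitable nonzero element of $\mathcal R$ lies in $\bigoplus_\alpha\mathcal Rg_\alpha$. Let $R$ be the product of these multipliers. Every $f\in\sum_j\mathcal Rg_j$ then has a unique finite expansion
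\[
Rf=\sum_{u\in\R,\ \alpha\in A}c_{u\alpha}e^{\ii u\theta}g_\alpha ,
\]
which is nonzero when $f\ne0$. For $f\ne0$, define its \emph{lead} $(u(f),\alpha(f))$ as the lexicographically largest pair with $c_{u\alpha}\ne0$. Three properties are immediate.
\begin{itemize}
\item Multiplication by $e^{\ii u\theta}$ adds $u$ to the first coordinate of the lead.
\item Functions with distinct leads are linearly independent over $\mathbb C$.
\item If $f$ and $f'$ have the same lead, then for some scalar $c$, $f-cf'$ is zero or has a smaller lead.
\end{itemize}

\textit{STEP 2: elimination.}
Start with $P=P_0$ and process $j=1,\dots,N$ in order. Some processed indices $i$ receive a nonzero \emph{pivot} $f_i\in\sum_j\mathcal Rg_j$, and we write $f_i^x=e^{\ii\theta b_i^Tx}f_i$. We maintain two properties at every $x\in\cZ(P)$:
\begin{itemize}
\item[(i)] the functions $f_i^x$ have distinct leads;
\item[(ii)] within each class, the $f_i^x$ span the same space as the processed $g_i^x$.
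\end{itemize}
Shrinking $\cZ(P)$ can only merge classes, and it preserves both properties.

To process $j$, set $f=g_j$, write $f^x=e^{\ii\theta b_j^Tx}f$, and perform rounds as follows. If $f=0$, move to the next index. Otherwise, for each pivot with $\alpha(f_i)=\alpha(f)$, define
\[
\ell_i(x)=(b_j-b_i)^Tx+u(f)-u(f_i).
\]
The leads of $f^x$ and $f_i^x$ agree exactly when $\ell_i(x)=0$. The other pivots never share a lead with $f^x$. As long as none of the $\ell_i$ vanishes identically on $\cZ(P)$ and some $\ell_i$ has a zero there, replace $P$ by $P\ell_i$ for such an $i$. This keeps $P\ne0$ and uses each $i$ at most once. The round ends in one of two ways.
\begin{itemize}
\item[(a)] No $\ell_i$ has a zero in $\cZ(P)$. Set $f_j=f$ and move to the next index.
\item[(b)] Some $\ell_i$ vanishes identically on $\cZ(P)$, so that $i$ and $j$ are in the same class. Replace $f$ by $f-ce^{\ii\theta(u(f)-u(f_i))}f_i$, with $c$ chosen to cancel the lead, and begin a new round. On $\cZ(P)$ this replaces $f^x$ by $f^x-cf_i^x$.
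\end{itemize}
In (b) the lead of $f^x$ strictly decreases at every remaining $x$, unless $f$ becomes zero. So a pivot is subtracted at most once for a given $j$, and the process stops. Throughout, $f^x-g_j^x$ lies in the span of the pivots in the class of $j$. Hence (i) and (ii) hold once $j$ has been processed. At the end they give the direct sum.

\textit{STEP 3: the degree.}
There is at most one round of type (a) for each $j$, and it adds at most $j-1$ factors. These rounds contribute at most $\binom N2$. Now consider a round of type (b) that adds at least one factor. At its start, the final $\ell_i$ had a zero in $\cZ(P)$ but did not vanish identically there. Thus $i$ and $j$ were in different classes at the start and are in the same class at the end. Initially there are at most $\nu$ classes, so there are at most $\nu-1$ such rounds. Each adds at most $N-1$ factors. \hfill$\square$

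\medskip
For Setting A we need two facts. The first is Theorem 2 of Lovitz and Petrov (2023).

\smallskip\noindent\textit{Tensor uniqueness.}
Let $k\ge2$ and $Q\ge3$, and let $\xi_{l1}\otimes\dots\otimes\xi_{lQ}$, $l\le k$, be nonzero product tensors over a field. Suppose that
\[
2|A|\le1+\sum_{j=1}^Q\big(\dim\operatorname{span}\{\xi_{lj}:l\in A\}-1\big)
\]
for every $A\subseteq\{1,\dots,k\}$ with $|A|\ge2$. Then every expression of their sum as a sum of at most $k$ nonzero product tensors consists of the same $k$ terms.

\smallskip\noindent\textit{Interpolation.}
Let $\zeta_1,\dots,\zeta_k\in\mathbb C^Q$ have pairwise Hamming distance at least $2k-1$. For every $l$ and every coordinate $j$, there is a multilinear polynomial $H$, free of the $j$th variable, with $H(\zeta_l)\ne0$, such that $H$ and $\nabla H$ vanish at every other $\zeta_{l'}$. Indeed, for each $l'\ne l$ choose two coordinates $i$ with $\zeta_{l'i}\ne\zeta_{li}$. The distance condition lets us choose all $2k-2$ coordinates distinct and different from $j$. Let $H(\zeta)$ be the product of the corresponding factors $\zeta_{(i)}-\zeta_{l'i}$, where $\zeta_{(i)}$ is the $i$th variable.

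\medskip\noindent\textbf{Result 3}:
Let $b_1,\dots,b_k\in\R^Q$ have pairwise Hamming distance at least $D_k$, and let $b'_1,\dots,b'_{k'}\in\R^Q$ with $k'\le k$. Let $\phi_l,\phi'_l$ be continuous on an open interval containing $0$, with value $1$ at $0$. Let $w_l(x)>0$ and $w'_l(x)\ge0$, all constant in $x$ in Setting A. Suppose that
\begin{equation}\label{same}
\sum_{l\le k}w_l(x)\phi_l(\theta)e^{\ii\theta b_l^Tx}=\sum_{l\le k'}w'_l(x)\phi'_l(\theta)e^{\ii\theta b_l'^Tx}
\end{equation}
for all $x\in\{0,1\}^Q$ and all $\theta$ in the interval. Then $k'=k$ and, after relabelling, $b'_l=b_l$ and $\phi'_l=\phi_l$. In Setting A, also $w'_l=w_l$. (Primes never denote derivatives.)

\smallskip\noindent\textit{Proof of Result 3}:

\textit{Setting A.}
Take $\theta\ne0$ so small that no $\phi_l$ or $\phi'_l$ vanishes at $\theta$, and that $u\mapsto e^{\ii\theta u}$ is injective on the entries of all the slopes. The left side of \eqref{same} is the tensor
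\[
\sum_lw_l\phi_l(\theta)\bigotimes_j(1,e^{\ii\theta b_{lj}}).
\]
Any two terms have non-proportional factors in at least $2k-1$ positions. So tensor uniqueness applies when $k\ge2$, and its conclusion is trivial when $k=1$. It gives $k'=k$ and, after relabelling, $b'_l=b_l$.

For $\theta$ outside a discrete set, the points $\zeta_l=(e^{\ii\theta b_{lj}})_j$ have the same Hamming distances as the $b_l$. By \eqref{same}, $\sum_l\{w_l\phi_l(\theta)-w'_l\phi'_l(\theta)\}H(\zeta_l)=0$ for every multilinear $H$. Interpolation gives $w_l\phi_l=w'_l\phi'_l$ at these $\theta$, and by continuity at all $\theta$. Evaluation at $0$ finishes the proof.

\textit{Setting B.}
Let $P_0\ne0$ have degree at most $k$. Apply Result 2 to the $k+k'\le2k$ functions in \eqref{same}. By \eqref{deg},
\[
\deg P\le k+k(2k-1)+(2k-1)^2\le6k^2 .
\]
By Result 1, slopes in the same class are at distance at most $12k^2$. So the $k$ unprimed terms lie in different classes. At $x\in\cZ(P)$, identity \eqref{same} holds separately within each class. Since $w_l(x)\phi_l\ne0$, each class with an unprimed term also has a primed term. Therefore $k'=k$, and each class consists of one unprimed index $l$ and one primed index $l'$. Evaluation at $\theta=0$ gives $w_l(x)=w'_{l'}(x)$, and so
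\begin{equation}\label{pair}
\phi'_{l'}(\theta)=e^{\ii\theta(b_l-b'_{l'})^Tx}\phi_l(\theta)\qquad\text{for all }x\in\cZ(P).
\end{equation}

Use this first with $P_0=1$, and relabel so that $l$ is paired with $l$. Then $b'_l$ is within distance $12k^2$ of $b_l$. Hence $b'_{l'}$ is at distance at least $3k^2$ from $b_l$ whenever $l'\ne l$.

Suppose that $b'_l\ne b_l$ for some $l$. Let $A$ be the set of $l'$ such that $\phi'_{l'}=e^{\ii\theta u_{l'}}\phi_l$ for some real $u_{l'}$. This number is unique because $\phi_l\ne0$ near $0$. By \eqref{pair}, $l\in A$. Put
\[
P_0(x)=\prod_{l'\in A}\{(b_l-b'_{l'})^Tx-u_{l'}\}.
\]
The factor with $l'=l$ is not constant. Each other factor has at least $3k^2>2(k-1)$ nonzero coefficients. Multiplying them in one at a time, Result 1 shows that $P_0\ne0$. Apply the first paragraph with this $P_0$. By \eqref{pair}, the new partner of $l$ belongs to $A$, and its factor vanishes on the nonempty set $\cZ(P)\subseteq\cZ(P_0)$. This is a contradiction. Thus $b'_l=b_l$ for all $l$, and \eqref{pair} gives $\phi'_l=\phi_l$. \hfill$\square$

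\medskip
The same thresholds exclude first-order perturbations.

\medskip\noindent\textbf{Result 4}:
Let $b_l$ and $w_l$ be as in Result 3. Let $\phi_l,\psi_l$ be holomorphic on a disc about $0$, with $\phi_l(0)=1$ and $\psi_l(0)=0$. In Setting A, let $\cX$ be the whole cube. In Setting B, let $\cX$ be the set of $x$ at which the $k$ functions $\phi_l(t)e^{tb_l^Tx}$ are linearly independent. Let $\beta_l\in\R^Q$ and $\omega_l:\cX\to\R$, with $\omega_l$ constant in Setting A. Suppose that, for all $x\in\cX$ and all $t$ in the disc,
\begin{equation}\label{lin}
\sum_{l\le k}\Big[w_l(x)\{\psi_l(t)+t\phi_l(t)\beta_l^Tx\}+\omega_l(x)\phi_l(t)\Big]e^{tb_l^Tx}=0 .
\end{equation}
Then all $\beta_l$, $\psi_l$ and $\omega_l$ are zero.

\smallskip\noindent\textit{Proof of Result 4}:

\textit{Setting A.}
Fix a small real $t\ne0$. Put $\zeta_l=(e^{tb_{lj}})_j$, $a_l=w_l\psi_l(t)+\omega_l\phi_l(t)$ and $\gamma_l=w_lt\phi_l(t)\beta_l$. By \eqref{lin}, every multilinear $H$ satisfies
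\[
\sum_l\Big\{a_lH(\zeta_l)+\sum_j\gamma_{lj}\zeta_{lj}\,\partial_jH(\zeta_l)\Big\}=0 .
\]
Given $l$ and $j$, take the interpolating polynomial $H$ and insert $(\zeta_{(j)}-\zeta_{lj})H$, which is still multilinear. This gives $\gamma_{lj}=0$, so $\beta_l=0$. Inserting $H$ itself then gives $a_l=0$. Thus $w_l\psi_l+\omega_l\phi_l$ vanishes identically. Evaluation at $0$ gives $\omega_l=0$, and then $\psi_l=0$.

\textit{Setting B.}
Restrict to $t=\ii\theta$, which does not affect linear relations among holomorphic functions. Apply Result 2 to the $3k$ functions $\phi_l$, $t\phi_l$, $\psi_l$, each with slope $b_l$, and to any nonzero affine $P_0$. Here $\nu=k$, so
\[
2\deg P\le2+3k(3k-1)+2(k-1)(3k-1)=15k^2-11k+4<15k^2 .
\]
By Result 1, different values of $l$ lie in different classes. The direct sum shows that $\cZ(P)\subseteq\cX$, and that each square bracket in \eqref{lin} vanishes for $x\in\cZ(P)$. Its constant term gives $\omega_l(x)=0$. Its linear term then gives $\psi_{l1}+\beta_l^Tx=0$, where $\psi_{l1}$ is the coefficient of $t$ in $\psi_l$.

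If the affine function $\psi_{l1}+\beta_l^Tx$ were nonzero, taking it as $P_0$ would contradict $\cZ(P)\subseteq\cZ(P_0)$. Hence $\beta_l=0$. The vanishing brackets now give $\psi_l=0$. Finally, $\omega_l=0$ on all of $\cX$ by the definition of $\cX$. \hfill$\square$

\medskip
We now make this quantitative. Arguing through normalized differences is standard for parametric mixtures (Chen, 1995; Do, Do and Nguyen, 2025). Here the functions $\phi_l$ are infinite-dimensional, and the equations for them are singular at $t=0$, which is where the moments are read off. We avoid both difficulties by solving for $\phi_l$ on a complex circle. Put $r=1/(4B)$.

\medskip\noindent\textbf{Result 5}:
There are $\rho_0,C_0>0$, depending only on $K,M,d,L,\kappa,w_0$, with the following property. Let $G$ and $G'$ be working models on the same set $S$, $|S|\le2s$, of orders $k$ and $k'$ with $k'\le k\le K$. Suppose that the slopes of $G$ are $\kappa/4$-separated, and that
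\[
\rho=\max_a\sup_{|t|\le r}|G_a(t)-G'_a(t)|\le\rho_0 .
\]
Then $k'=k$ and, after relabelling,
\begin{equation}\label{stab}
\max_l\big\{\|b_l-b'_l\|_\infty+|c_{l1}-c'_{l1}|+|c_{l2}-c'_{l2}|\big\}\le C_0\rho .
\end{equation}

\smallskip\noindent\textit{Proof of Result 5}:
Suppose not. Then for each integer $\nu\ge1$ there is a pair with $\rho_\nu\le1/\nu$ for which the conclusion fails with $C_0=\nu$. Passing to a subsequence, we may fix $|S|$, $k$ and $k'$, and assume that all slopes, weights and Taylor coefficients converge. The bound $|c_{li}|\le2B^i$ makes the functions $\phi_{l,\nu}$ and $\phi'_{l,\nu}$ converge uniformly on $|t|\le r$.

\textit{STEP 1: the limits agree.}
The two limits are working models with equal series, and the first has $\kappa/4$-separated slopes. Since $Mh_k\ge D_k$, Result 3 applies on the imaginary axis. So $k'=k$, and it is \eqref{stab} that fails along the sequence. After relabelling, the two limits have the same $b_l$ and $\phi_l$. Define $\cX$ from these limits as in Result 4. The limiting weights agree on $\cX$, by Result 3 in Setting A and by linear independence in Setting B. Call them $w_l(a)$. Therefore
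\[
e_\nu=\max_l\Big\{\|b_{l,\nu}-b'_{l,\nu}\|_\infty+\max_{a\in\cX}|w_{l,\nu}(a)-w'_{l,\nu}(a)|\Big\}\longrightarrow0 .
\]

\textit{STEP 2: the functions are controlled by $e_\nu$.}
Consider the matrix $(w_l(a)e^{tb_l^Ta})$, with rows $a\in\cX$ and columns $l\le k$. It has rank $k$ over the field of meromorphic functions. Otherwise, clearing denominators would give a nonzero entire vector $\chi(t)$ in its kernel. Then $\psi_l=t\chi_l$, $\beta_l=0$, $\omega_l=0$ would contradict Result 4. So some $k\times k$ minor is not identically zero. Choose $r_0\in(0,r)$ such that this minor has no zero on $|t|=r_0$.

For $a\in\cX$, suppressing the index $\nu$ on the parameters,
\begin{equation}\label{split}
G_a-G'_a=\sum_lw_l(a)e^{tb_l^Ta}(\phi_l-\phi'_l)+\sum_l\phi'_l\big\{w_l(a)e^{tb_l^Ta}-w'_l(a)e^{tb_l'^Ta}\big\}.
\end{equation}
The last sum is $O(e_\nu)$, uniformly on $|t|\le r$. For large $\nu$, the chosen submatrix of coefficients in the first sum has a uniformly bounded inverse on $|t|=r_0$. Solving there and using the maximum principle gives
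\begin{equation}\label{circle}
\max_l\sup_{|t|\le r_0}|\phi_{l,\nu}(t)-\phi'_{l,\nu}(t)|=O(\rho_\nu+e_\nu).
\end{equation}
By Cauchy's estimates, the left side of \eqref{stab} is $O(\rho_\nu+e_\nu)$. It also exceeds $\nu\rho_\nu$. Hence $e_\nu>0$ for large $\nu$, and $\rho_\nu/e_\nu\to0$.

\textit{STEP 3: linearization.}
Along a further subsequence, the differences of the slopes and of the weights on $\cX$, divided by $e_\nu$, converge to limits $\beta_l$ and $\omega_l$ that are not all zero. In Setting A the $\omega_l$ are constant. By \eqref{circle} and Montel's theorem, we may also assume that $(\phi_{l,\nu}-\phi'_{l,\nu})/e_\nu\to\psi_l$ locally uniformly on $|t|<r_0$. Here $\psi_l(0)=0$. Dividing \eqref{split} by $e_\nu$ and taking limits gives \eqref{lin}. This contradicts Result 4. \hfill$\square$

\subsection{Proof of Theorem 1}

\textit{Parts 1 and 2.}
Let $(\Gamma'_l,F'_l)$ belong to the second representation. Choose $v\in\R^p$ that is not orthogonal to any nonzero column of any $\Gamma_l-\Gamma_{l'}$ or $\Gamma_l-\Gamma'_{l'}$. Such $v$ are dense. The conditional characteristic function of $v^Ty$ given $x$ yields \eqref{same}, and on the cube the slopes $\Gamma_l^Tv$ have pairwise distance at least $D$.

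By Result 3, there are $K_0$ primed groups, and their projected slopes match the unprimed ones. By the choice of $v$, matched groups have equal matrices. The $\Gamma_l$ are distinct, so the matching does not depend on $v$. Result 3 also shows that the characteristic functions of $F_l$ and $F'_l$ agree on the line $\R v$. By density and continuity, $F_l=F'_l$. In Setting A the proportions agree by the last statement of Result 3.

\smallskip\noindent\textit{Part 3.}
Let $N=2K_0$. Put $b_i=i$ for $i<N$ and $b_N=N+1$. For $j<j'$, let $U_{jj'}$ be independent and uniform on $[b_j,b_{j'}]$. Define
\[
W_i=\sum_{j<j',\ j,j'\ne i}U_{jj'},\qquad V_i(\zeta)=\prod_{j<j',\ j,j'\ne i}(\zeta_{j'}-\zeta_j).
\]
With $\zeta_j=e^{\ii\theta b_j}$, the characteristic function of $W_i$ is
\[
\phi_i(\theta)=\frac{V_i(\zeta)}{(\ii\theta)^{\binom{N-1}2}V_i(b)} .
\]
For an integer $u$ with $0\le u\le N-2$, the matrix with rows $(\zeta_i^0)_i,\dots,(\zeta_i^{N-2})_i,(\zeta_i^u)_i$ has a repeated row. Expanding its determinant along the last row gives
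\begin{equation}\label{switch}
\sum_{i\text{ even}}V_i(b)\phi_i(\theta)e^{\ii\theta b_iu}=\sum_{i\text{ odd}}V_i(b)\phi_i(\theta)e^{\ii\theta b_iu}.
\end{equation}
All $V_i(b)$ are positive. Letting $\theta\to0$ shows that the two sides have equal total weight, so we can normalize both to probability weights.

Take $q=h$, let $x$ be uniform, and put $u=\sum_jx_j\le Mh\le N-2$. Take $p=2$, and in group $i$ set
\[
y=(b_iu+W_i)\binom11+\xi,\qquad
\xi\sim N\left(0,\begin{pmatrix}\sigma^2+1&-\sigma^2\\-\sigma^2&\sigma^2+1\end{pmatrix}\right),\qquad \sigma^2=\operatorname{Var}W_N,
\]
with $x$, $W_i$ and $\xi$ independent. By \eqref{switch}, the even groups and the odd groups represent the same law. Both representations have $D=Mh$, and all $N$ regulation matrices are distinct.

With $\bar b$ the average of the $b_i$, we have $\operatorname{Var}W_i=\text{const}-N(b_i-\bar b)^2/12$. Since $N\ge4$, $b_N$ is the unique point farthest from $\bar b$. So the off-diagonal covariance $\operatorname{Var}W_i-\sigma^2$ vanishes only for $i=N$, and only that group has an empty network. \hfill$\square$

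\subsection{Proof of Theorem 2}

Here $C$ denotes constants that depend only on $K,M,d,L,\kappa,w_0$. By enlarging the constant in the sample size condition, we may assume that $\varepsilon_n$, $1/n$ and $J/n$ are as small as needed.

\textit{STEP 1: the moments are accurate.}
Every $v\in\mathcal V$ has $\|v\|_1\le m^2+1$. By (C1), (C2) and convexity,
\[
\E\{e^{|v^T\epsilon|/B}\mid x,z\}\le2,\qquad \|\Gamma_l^Tv\|_\infty\le B,\qquad |v^T\Gamma_lx|\le BdM .
\]
Thus $\E(e^{|v^Ty|/B}\mid x_S=a)\le2e^{dM}$. The series $G^{v,S}$ and all working models are bounded by $C$ on $|t|\le3/(4B)$. By Cauchy's estimates, truncation changes each of them by at most $C(2/3)^T\le C/n$ in norm.

The squared norm of the single series $e^{tv^Ty}$ is at most $e^{|v^Ty|/B}$. Suppose that a block has $n_a$ observations with $x_S=a$. Given $n_a$, its estimate of $\Pi G_a^{v,S}$ has mean squared error at most $C/(1+n_a)$, including when $n_a=0$. By (C3), $n_a$ is binomial with success probability at least $w_0$, so $\E(1+n_a)^{-1}\le J/(w_0n)$. By Markov's inequality, each block estimate is within $\tau_0=C\sqrt{J/n}$ of $G^{v,S}$ with probability at least $3/4$.

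By Hoeffding's inequality, more than half of the blocks have this property, except with probability $e^{-J/8}$. In that case the selected ball has radius at most $2\tau_0$ and contains one of these block estimates. So $\|\hat G^{v,S}-G^{v,S}\|\le3\tau_0$. There are at most $C(pq)^C$ pairs $(v,S)$. For $C_1$ and then $C_2$ large enough, with probability at least $1-\delta$,
\begin{equation}\label{event}
\|\hat G^{v,S}-G^{v,S}\|\le\tau\qquad\text{for all }v\in\mathcal V,\ |S|\le2s .
\end{equation}
The rest of the proof takes place on this event.

\textit{STEP 2: what passing implies.}
Let $S(v)$ be the union of the supports of the $\Gamma_l^Tv$. By (C2), $|S(v)|\le s$. If $S\supseteq S(v)$ and $|S|\le2s$, then $G^{v,S}$ is a working model of order $K_0$, with
\begin{equation}\label{true}
b_l=\Gamma_l^Tv,\qquad w_l(a)=P(z=l\mid x_S=a),\qquad c_{li}=\E\{(v^T\epsilon)^i\mid z=l\}/i!\,.
\end{equation}
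Round the slopes to $n^{-1}\mathbb Z$ away from zero, which preserves their supports. Round $c_{l1}$ and $c_{l2}$ toward zero, and round the weights down to $w_0+n^{-1}\mathbb Z$. All bounds are preserved, and the series changes by at most $C/n$. Take $C_2$ so large that this error and the truncation error are each at most $\tau$. By \eqref{event}, the rounded true candidate passes for every $v\in\mathcal V$.

Conversely, let any candidate pass for $v$. Take $S$ to be the union of its support and $S(v)$. The candidate extends to a working model $G$ on $S$ with $\|G-G^{v,S}\|\le4\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\max_a\sup_{|t|\le r}|G_a(t)-G_a^{v,S}(t)|\le8\tau .
\end{equation}
We may assume that $8\tau\le\rho_0$ and $8C_0\tau\le\kappa/100$.

\textit{STEP 3: the number of groups.}
For each pair $l<l'$, choose $h_{K_0}$ regulators $j$ as in (C4). For each of these triples $(l,l',j)$, of which there are at most $m$, choose a gene at which the difference is at least $\kappa$. Draw the entries of $v$ at the chosen genes independently and uniformly from $\{0,\dots,m\}$, and set the other entries to zero.

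Fix a triple and condition on all entries of $v$ except the one at its gene. At most one value of that entry gives $|v^T(\Gamma_l-\Gamma_{l'})e_j|<\kappa/2$. The probability that this happens for some triple is therefore at most $m/(m+1)<1$. So some $v\in\mathcal V_0$ has $\kappa/2$-separated true slopes. After rounding they are $\kappa/3$-separated, and hence $\hat K_0\ge K_0$.

Apply Result 5 and \eqref{close} at $\hat v$. The selected candidate plays the part of the separated model $G$, and the truth, whose order is no larger, plays the part of $G'$. We obtain $\hat K_0=K_0$. After relabelling, the candidate is within $8C_0\tau$ of the true values \eqref{true} at $\hat v$.

\textit{STEP 4: regulations and covariances.}
Let $v=\hat v+\eta e_g$ or $v=\hat v+\eta e_g+\eta e_{g'}$. Then
\[
\|\Gamma_l^Tv-\hat b_l(\hat v)\|_\infty\le2\eta L+\kappa/100=\kappa/50 .
\]
Since $\kappa/3-\kappa/25>\kappa/4$, the true slopes at $v$ are $\kappa/4$-separated. Apply Result 5 again, now with the truth as $G$. The chosen candidate for $v$ is within $8C_0\tau$ of \eqref{true}, up to labels. Its component for group $l$ has a slope within $3\kappa/100$ of $\hat b_l(\hat v)$. The vectors $\hat b_l(\hat v)$ are at least $\kappa/3$ apart, so the nearest-slope rule assigns the correct labels.

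The true values are
\[
b_l(v)=\Gamma_l^Tv,\qquad c_{l1}(v)=v^T\mu_l,\qquad c_{l2}(v)=\tfrac12v^T(\Sigma_l+\mu_l\mu_l^T)v .
\]
For these, the formulas \eqref{diff} are exact. Since $\eta$ is a constant and $\|\mu_l\|_\infty\le L$, the entrywise errors of $\hat\Gamma_l$, $\hat\mu_l$ and $\hat\Sigma_l$ are at most $C\varepsilon_n$.

\textit{STEP 5: networks and running time.}
Let $e=\|\hat\Sigma_l-\Sigma_l\|_{\max}$. Let $\theta$ and $\hat\theta$ be column $g$ of $\Theta_l$ and of $\hat\Theta_l$. By (C5), $\theta$ is feasible, so
\[
\|\hat\Sigma_l\hat\theta-e_g\|_\infty\le\|(\hat\Sigma_l-\Sigma_l)\theta\|_\infty\le Le .
\]
It follows that $\|\Sigma_l\hat\theta-e_g\|_\infty\le2Le$. By (C5) and the symmetry of $\Theta_l$,
\[
\|\hat\theta-\theta\|_\infty=\|\Theta_l(\Sigma_l\hat\theta-e_g)\|_\infty\le2L^2e .
\]
This proves part 2. Under the assumptions of part 3, every zero entry is estimated by at most $\lambda$ in absolute value, and every nonzero entry by more than $\lambda$. The support and Frobenius statements follow.

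Finally, the numbers of directions, sets $S$, candidates and weight choices are each at most $(npq)^C$. Each test is a box-constrained least squares problem in $O(\log n)$ variables, and each column of $\hat\Theta_l$ solves a linear program. Solving these programs to accuracy $1/n$ changes the bound above by at most $L/n$. The total cost is therefore at most $(npq)^C$. \hfill$\square$

\end{document}
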